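# Optimal Guarantees for Performative Submodular Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative submodular maximization, a set of at most $k$ elements determines the distribution on which it is evaluated. Let $\rho$ bound the effect of one deployed element on expected utilities, and put $\beta=k\rho/\mathrm{OPT}$. For safe retraining, which never lowers the objective, the known worst-case ratio is $1-1/e-(4-2/e)\beta$. It requires a cardinality constraint and is vacuous beyond $\beta\approx0.194$. We determine the optimal ratio for every $\beta$, under the same assumptions.

From an empty initial deployment, the optimal ratio under matroid constraints is $1-1/e-(2-1/e)\beta$ for $\beta\le1/(e+1)$, and it remains positive for $\beta<1/2$. From an arbitrary initial deployment, the optimal safe ratio is positive exactly for $\beta<1/4$ under matroid constraints, and exactly for $\beta<1/3$ under large cardinality constraints. The last threshold requires randomization. One polynomial-time, finite-sample algorithm attains all three curves, and improving any of them takes exponentially many queries in $k$.

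## 1 Introduction

A deployed selection, such as a slate of recommendations, can change the population that evaluates it. Anonymous (2027), cited below as PSDM, models this by the problem

$$\max_{S\in\mathcal I}F(S),\qquad F(S)=\mathbb E_{\xi\sim\mathcal D(S)}[f(S,\xi)],$$

where each $f(\cdot,\xi)$ is normalized, monotone and submodular. Write $\alpha=1-1/e$.

Under a cardinality constraint, Theorems 5.1 and 6.1 of PSDM give the ratio $\alpha(1-2\beta)$ *provided* that an $\alpha$-approximately stable set has been found. Its end-to-end result, Theorem 6.2, analyzes a safe greedy algorithm. With the general certificate of that paper, and up to sampling error, the worst-case ratio in that theorem is

$$\sigma(\beta)=\alpha-(2+2\alpha)\beta .$$

Two questions remain. What ratio can be guaranteed without assuming that a stable set is found? How much of it is lost by requiring safety? We answer both exactly.

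- **Partial and randomized responses.** We replace only part of the current deployment, and we may subsample the new elements. Subsampling makes some updates safe with high probability even when no fixed update can be certified (Section 4).
- **From feedback stability to global approximation.** These responses define a stability notion that can always be reached efficiently. It yields explicit approximation curves (Section 5).
- **Optimal safe retraining.** One algorithm attains the curves $\psi$, $\phi$ and $\chi$ of Table 1. From an empty start, the feedback penalty is at most half that in $\sigma$. From an arbitrary start, the ratio exceeds $\sigma$ whenever $\beta>\beta_0\approx0.088$ (Section 6).
- **Matching lower bounds.** All three curves are optimal. In particular, $\sigma$ cannot be improved from an arbitrary start when $\beta\le\beta_0$. The conditional ratio $\alpha(1-2\beta)$ is unattainable with polynomially many queries for every $0<\beta<1/2$ (Section 7).

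## 2 Related work

**Performative optimization.** Perdomo et al. (2020) introduced performative stability and optimality. Jagadeesan et al. (2022) used sensitivity to form confidence bounds for undeployed decisions, and the score in Lemma 4.1 is such a bound. Farina & Perdomo (2026) obtained stable mixtures from no-regret learning. The set-valued model and the safe acceptance test come from PSDM, which is the closest earlier work and the only one we know on this problem.

**Submodular maximization with costs.** Sviridenko et al. (2017) and Feldman (2021) maximized sums of submodular and linear functions. Bodek & Feldman (2022) proved that the tradeoff between value $1-e^{-s}$ and cost $s$ is tight; see also Jin et al. (2021). Our empty-start algorithm is a direct use of this tradeoff. The new part of that result is that adaptive redeployment cannot improve on it. Our lower bounds hide an optimal set as in Nemhauser & Wolsey (1978) and Vondrák (2013), and use the classical monotonization of a submodular function (Lovász, 1983).

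**Subsampling greedy solutions.** Random subsets retain a proportional share of submodular value (Feige et al., 2011). Dütting et al. (2025) subsample greedy solutions in consistent submodular maximization, and Fu et al. (2026) keep a greedy prefix as an anchor. We use the same kind of sampler. Our analysis needs a high-probability bound for the utility under a distribution that is never observed.

*Table 1: Guarantees up to an arbitrarily small additive error.*

| Result | Constraint | Start | Ratio | Positive for |
|---|---|---|---|---|
| PSDM, Theorem 6.2 | cardinality | any | $\sigma$ | $\beta<0.1936\ldots$ |
| Theorem 6.1(a) | matroid | empty | $\psi$, optimal even without safety | $\beta<1/2$ |
| Theorem 6.1(b) | matroid | any | $\phi$, optimal with safety | $\beta<1/4$ |
| Theorem 6.1(c) | cardinality, large $k$ | any | $\chi$, optimal with safety | $\beta<1/3$ |

## 3 Preliminaries

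**Set functions.** A *polymatroid function* is a normalized monotone submodular set function. The family $\mathcal I$ consists of the independent sets of a matroid of rank $k\ge1$ on $n$ elements. The cardinality constraint is denoted by $\mathcal I_k$. For a vector $w$, we write $w(S)=\sum_{i\in S}w_i$.

**Problem statement.** Each $f(\cdot,\xi)$ is a polymatroid function. Utilities are bounded, as in Theorem 6.2 of PSDM, and we scale them to $[0,1]$. The frozen objective

$$G(S;T)=\mathbb E_{\xi\sim\mathcal D(T)}[f(S,\xi)]$$

is a polymatroid function of $S$, and $F(S)=G(S;S)$. We assume $\mathrm{OPT}=\max_{\mathcal I}F>0$ and, for a known $\rho$,

$$|G(A;S)-G(A;T)|\le\rho|S\triangle T|\qquad(A,S,T\in\mathcal I).\tag{1}$$

PSDM assumes that $\mathcal D$ is $\lambda$-Lipschitz in Wasserstein distance and that $f(A,\cdot)$ is $L_\xi$-Lipschitz for feasible $A$. Its Lemma 5.1 then gives (1) with $\rho=L_\xi\lambda$.

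Conversely, every family of polymatroid functions satisfying (1) arises this way. Take the state space to be $\mathcal I$ with the Hamming metric, let $\mathcal D(T)$ be the point mass at $T$, and set $f(S,T)=G(S;T)$. Our hard instances have this form.

**Access and safety.** An algorithm samples from the distribution of the currently deployed feasible set. It may test independence, and it may query $f(S,\xi)$ for any set $S$ and any observed state $\xi$. Its output counts as a deployment. A run is *safe* if no redeployment decreases $F$.

## 4 Partial and Randomized Responses

For a polymatroid function $g$ with values in $[0,1]$, a deployment $T$, and $s,\theta\in[0,1]$, define

$$P_{g,T}(s)=(1-e^{-s})\max_{\mathcal I}g+(1-s)e^{-s}g(T),$$

$$\Lambda_{g,T}(s,\theta)=\theta P_{g,T}(s)-\theta(1+\theta)k\rho s .$$

Here $s$ is the fraction of the budget that is reoptimized, and $\theta$ is the fraction of new elements retained. Throughout this section, $\eta,\delta'\in(0,1)$. Appendix A contains the proofs.

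### 4.1 Partial responses

**Lemma 4.1 (Partial response).** Given $g,T,s$, one can find $R\in\mathcal I$ in time $\mathrm{poly}(n,1/\eta,\log(1/\delta'))$ such that, with probability at least $1-\delta'$, its *score* $L=g(R)-\rho|R\triangle T|$ satisfies

$$L\ge P_{g,T}(s)-\rho s(k+|T|)-\eta\ \ge\ \Lambda_{g,T}(s,1)-\eta .$$

### 4.2 Subsampled responses

This score charges $\rho$ for every removal and every insertion. We can pay less for removals by choosing them first. Once the removed set is fixed, the resulting frozen objective is still submodular and nonnegative. A random $\theta$-fraction of the new elements therefore keeps a $\theta$-fraction of the value that survives the removal. The removal charge is thus multiplied by $\theta$.

**Lemma 4.2 (Subsampled response).** Let $\mathcal I=\mathcal I_k$, let $s,\theta\in(0,1]$, and let $m\ge1$ be an integer. From $g$ and $T$, one can deterministically compute in polynomial time a score

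$$L\ge\Lambda_{g,T}(s,\theta)-1/k-2\rho(m+2)$$

and an efficiently samplable distribution over feasible sets $R$. If $|g-G(\cdot;T)|\le\eta$ on $\mathcal I$, then

$$\Pr[F(R)<L-2\eta]\le e^{-m\eta^2/2}.$$

## 5 Feedback Stability and Stability-to-Optimality Guarantees

Appendix B contains the proofs for this section.

### 5.1 The approximation curves

For $0<s\le1$ and $0\le\theta\le1$, put

$$Q_\beta(s,\theta)=\theta\,\frac{(1-2\beta)(1-e^{-s})-(1+\theta)\beta s}{1-\theta(1-s)e^{-s}} .$$

Then $Q_\beta(1,1)=\sigma(\beta)$. Our three curves are

$$\psi(\beta)=\max_{0\le s\le1}\{(1-\beta)(1-e^{-s})-\beta s\},$$

$$\phi(\beta)=\max\{0,\ \sup_sQ_\beta(s,1)\},\qquad \chi(\beta)=\sup_{s,\theta}Q_\beta(s,\theta).$$

**Proposition 5.1 (Shape of the curves).** The curves are continuous and nonincreasing, and $\chi\ge\phi$. Moreover:

1. The curves $\psi,\chi,\phi$ are positive exactly for $\beta<1/2$, $\beta<1/3$ and $\beta<1/4$, respectively.
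2. On $[0,\frac1{e+1}]$ we have $\psi=\alpha-(1+\alpha)\beta$. On $[\frac1{e+1},\frac12]$ we have $\psi=1-2\beta-\beta\ln\frac{1-\beta}\beta$.
3. Let $\beta_0=1/(2+2e(e-1))$. Then $\phi=\chi=\sigma$ for $\beta\le\beta_0$, and $\phi>\sigma$ for $\beta>\beta_0$.
4. On $[1/8,1/4]$ we have $\phi=1/2-2\beta$.

For example, at $\beta=0.15$ we get $\sigma\approx0.142$, $\phi=0.2$ and $\psi\approx0.387$. At $\beta=0.2$, the bound $\sigma$ is vacuous, while $\phi=0.1$ and $\psi\approx0.306$. Subsampling moves the threshold, although its numerical gain is small: $\chi(1/4)\approx0.012$.

### 5.2 Stability-to-optimality guarantees

**Definition 5.1 (Feedback stability).** Let $\Theta\subseteq[0,1]$. A feasible set $T$ is *$(\Theta,\tau)$-feedback stable* if

$$\Lambda_{G(\cdot;T),T}(s,\theta)\le F(T)+\tau\qquad\text{for all }s\in[0,1],\ \theta\in\Theta.$$

**Theorem 5.1 (From feedback stability to optimality).** Let $0<\tau\le1/2$. If $T$ is $(\{1\},\tau)$-feedback stable, then

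$$F(T)\ge\phi(\beta)\,\mathrm{OPT}-\sqrt{2\tau}.$$

If $T$ is $([0,1],\tau)$-feedback stable, the same bound holds with $\chi$ in place of $\phi$.

## 6 Optimal Feedback-Safe Retraining

Given $\varepsilon,\delta\in(0,1)$, set

$$K=\lceil22/\varepsilon^2\rceil,\qquad\eta=1/K,\qquad\delta'=\frac{\delta}{K(K+2)},$$

$$N=\Big\lceil\eta^{-2}\ln\frac{2(n+1)^k}{\delta'}\Big\rceil,\qquad m=\Big\lceil2\eta^{-2}\ln\frac1{\delta'}\Big\rceil,\qquad k_0=\frac{m+3}\eta .$$

The threshold $k_0=O(\varepsilon^{-6}\log\frac2{\varepsilon\delta})$ does not depend on $n$ or $\rho$. Let $\Gamma=\{\eta,2\eta,\dots,1\}$.

**Algorithm 1 (Safe retraining with partial responses).** Start from $T=T_0$ and repeat the following steps at most $K$ times.

1. Draw $N$ samples from $\mathcal D(T)$, and let $g$ be the average of their utility functions.
2. For each $s\in\Gamma$, compute the response and score of Lemma 4.1.
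3. If $\mathcal I=\mathcal I_k$, also compute the distribution and score of Lemma 4.2 for each $(s,\theta)\in\Gamma^2$.
4. Let $L$ be the largest score. If $L\le g(T)+4\eta$, stop. Otherwise deploy the corresponding response, drawing it now if it is random, and call it $T$.

Return the last deployment $\widehat S$.

**Theorem 6.1 (Main theorem).** Assume (1). Algorithm 1 runs in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, every redeployment increases $F$ by more than $\eta$, and the following hold.

**(a)** For every matroid, if $T_0=\emptyset$, then
$$F(\widehat S)\ge\psi(\beta)\,\mathrm{OPT}-\varepsilon .$$
This bound already holds after the first round.

**(b)** For every matroid and every $T_0\in\mathcal I$,
$$F(\widehat S)\ge\phi(\beta)\,\mathrm{OPT}-\varepsilon .$$

**(c)** For $\mathcal I=\mathcal I_k$ with $k\ge k_0$ and every $T_0\in\mathcal I$,
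$$F(\widehat S)\ge\chi(\beta)\,\mathrm{OPT}-\varepsilon .$$

The algorithm does not need to know $\mathrm{OPT}$ or $\beta$. Appendix C gives the proof.

**Remark 6.1.** The instance-dependent form of Theorem 6.2 of PSDM can be kept as well. Under $\mathcal I_k$, let $C$ be any certificate with $F(R)\ge G(R;T)-C(R,T)$. Add the ordinary greedy response $R$ to the candidates, with score $g(R)-C(R,T)$. Theorem 6.1 is unaffected, and the stopping test also gives

$$F(\widehat S)\ge\alpha\max_{S\in\mathcal I_k}G(S;\widehat S)-C(R,\widehat S)-6\eta.$$

## 7 Matching Lower Bounds

**Theorem 7.1 (Optimality).** Fix $\beta\in(0,1/2)$ and $\varepsilon\in(0,1)$. There is $c_0>0$ such that the following holds for all large $k$ and every randomized algorithm making at most $2^{c_0k}$ value queries. In each case below, there is an instance satisfying (1), with $n\le k^3+k$, $k\rho\le\beta+\varepsilon$ and $1-\varepsilon\le\mathrm{OPT}\le1$, on which the stated event has probability at least $1-\varepsilon$.

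**(a)** Under $\mathcal I_k$, with unrestricted redeployment, the output has value at most $\psi(\beta)+\varepsilon$.

**(b)** Under a partition matroid, from a prescribed $T_0$ with $F(T_0)\le\phi(\beta)+\varepsilon$, the algorithm either never leaves $T_0$ or strictly decreases $F$ at its first move. For deterministic algorithms, this also holds under $\mathcal I_k$.

**(c)** Under $\mathcal I_k$, from a prescribed $T_0$ with $F(T_0)\le\chi(\beta)+\varepsilon$, the algorithm either never leaves $T_0$ or strictly decreases $F$ at its first move.

Appendix D gives the proof. By continuity, $\psi,\phi,\chi$ are therefore the exact worst-case ratios, as $k\to\infty$, over instances with $k\rho/\mathrm{OPT}\le\beta$.

Since $s>1-e^{-s}$ for $s>0$, we have $\psi(\beta)<\alpha(1-2\beta)$ for all $0<\beta<1/2$. Part (a) thus shows that no polynomial-query algorithm can make the guarantee in Theorems 5.1 and 6.1 of PSDM unconditional.

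## 8 Conclusion

The sensitivity condition (1) determines three sharp approximation curves. From an empty start, one safe redeployment is as good in the worst case as polynomially many unrestricted ones. From an inherited deployment, safety has a price. Randomization reduces that price under cardinality constraints, but not under general matroids.

The results have limitations. The algorithm needs a valid $\rho$, the curve $\chi$ needs large $k$, and the dependence on $\varepsilon$ is not optimized. Parts (b) and (c) of Theorem 7.1 concern safety with no tolerated decrease. They also use the fact that sensitivity is assumed only for feasible candidates, as in PSDM. Non-monotone utilities remain open.

# Appendix

## A Proofs for Section 4

Write $g^*=\max_{\mathcal I}g$ and $P=P_{g,T}$. Since $0\le g(T)\le g^*\le1$, we have $0\le P\le1$ and

$$|P'(s)|=e^{-s}\,|g^*-(2-s)g(T)|\le1.$$

### A.1 Proof of Lemma 4.1

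We run continuous greedy (Călinescu et al., 2011) from a scaled copy of $T$. Let $\tilde g(x)$ be the expectation of $g$ on a set that contains each $i$ independently with probability $x_i$. This multilinear extension is concave along nonnegative directions, and its second partial derivatives lie in $[-1,0]$. Monotonicity and submodularity give

$$\max_{I\in\mathcal I}\langle\nabla\tilde g(x),\mathbf 1_I\rangle\ge g^*-\tilde g(x).$$

Start at $x=(1-s)\mathbf 1_T$, where $\tilde g(x)\ge(1-s)g(T)$. Take $J=\lceil2k^2/\eta\rceil$ steps of length $\zeta=s/J$. In each step, estimate all partial derivatives to within $\eta/(8k)$. Then choose a maximum-weight independent set $I$ for the estimates and add $\zeta\mathbf 1_I$ to $x$.

By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability $1-\delta'/2$. Every iterate lies in the matroid polytope, because its coefficients sum to at most one. By Taylor's formula, each step gains at least

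$$\zeta\big(g^*-\tilde g(x)-\eta/4\big)-\zeta^2k^2/2\ \ge\ \zeta\big(g^*-\tilde g(x)-\eta/2\big).$$

The final point therefore satisfies $g^*-\tilde g(x)\le e^{-s}(g^*-(1-s)g(T))+\eta/2$. Equivalently, $\tilde g(x)\ge P(s)-\eta/2$. Also, $\|x-\mathbf 1_T\|_1\le s(k+|T|)$.

Swap rounding (Chekuri et al., 2010) turns a convex combination $x$ of independent sets, in polynomial time, into a random independent set $R$ with $\mathbb E\mathbf 1_R=x$ and $\mathbb Eg(R)\ge\tilde g(x)$. The expected score of $R$ is thus at least $t+\eta/2$, where $t=P(s)-\rho s(k+|T|)-\eta$ is our target.

If $t\le0$, then $T$ itself meets the target. Otherwise, since scores are at most one, a rounding meets it with probability at least $\eta/2$. Return the best of $T$ and $\lceil(2/\eta)\ln(2/\delta')\rceil$ independent roundings. ∎

### A.2 Proof of Lemma 4.2

**Construction.** Let $j=\lceil sk\rceil$. Repeatedly delete from $T$ the element whose removal costs least, until at most $k-j$ elements remain. By submodularity, such a deletion from a set of size $i$ loses at most a $1/i$ fraction of its value. The remaining value is therefore at least $(1-j/k)g(T)$.

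Now add $j$ elements greedily, obtaining a feasible set $Z$. Each step closes at least a $1/k$ fraction of the gap to $g^*$, so

$$g(Z)\ge P(j/k)\ge P(s)-1/k.$$

List $Z\setminus T$ in greedy order. Let $A_0$ consist of its first $m$ elements, or all of them if there are fewer. Let $A_1$ be the rest. Put

$$\ell=|A_0|+\lceil\theta|A_1|\rceil\le\theta sk+m+2,\qquad L=\theta g(Z)-(1+\theta)\rho\ell .$$

The claimed lower bound on $L$ follows.

Fix $D\subseteq T\setminus Z$ of size $\min\{\ell,|T\setminus Z|\}$. Then draw a uniformly random $X\subseteq A_1$ of size $\lceil\theta|A_1|\rceil$, and set

$$R=(T\setminus D)\cup A_0\cup X .$$

Either $|R|=|T|$ or $R\subseteq Z$, so $R$ is feasible.

**A linear minorant with small weights.** Greedy gains are nonincreasing and sum to at most one. Each element of $A_1$ therefore has gain at most $1/m$. Submodularity gives

$$g(Z\setminus E)\ge g(Z)-|E|/m\qquad(E\subseteq A_1).\tag{2}$$

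Let $h=G(\cdot;T\setminus D)$. This function does not depend on $X$. By (1), it satisfies $h\ge g-\eta-\rho\ell$ on feasible sets. Put $Y=Z\setminus A_1$, so that $Y\cup X\subseteq R$.

Following the standard polymatroid argument (Edmonds, 1970), choose a coordinatewise maximal $w\in[0,1/m]^{A_1}$ subject to

$$w(E)\le h(Y\cup E)-h(Y)\qquad(E\subseteq A_1).$$

By submodularity, the sets whose constraints are tight are closed under union. Let $U$ be the largest one. Maximality forces $w_i=1/m$ outside $U$. Hence, by (2),

$$h(Y)+w(A_1)=h(Y\cup U)+|A_1\setminus U|/m\ \ge\ g(Z)-\eta-\rho\ell .\tag{3}$$

**Concentration.** We have $\theta w(A_1)\le\mathbb Ew(X)\le1$. A sum of independent $[0,1]$ variables with mean $\mu$ falls below $\mu-t$ with probability at most $e^{-t^2/(2\mu)}$. The same Chernoff bound holds for sampling without replacement, whose exponential moments are no larger (Hoeffding, 1963, Theorem 4).

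Apply this to $mw(X)$. With probability at least $1-e^{-m\eta^2/2}$, we get $w(X)\ge\theta w(A_1)-\eta$. On this event, (1), (3) and $h(Y)\ge0$ give

$$F(R)\ge h(R)-\rho\ell\ge h(Y)+w(X)-\rho\ell\ge\theta\big(g(Z)-\eta-\rho\ell\big)-\eta-\rho\ell\ge L-2\eta .\qquad∎$$

## B Proofs for Section 5

Put $B=1-2\beta$. For fixed $\theta$, write $Q_\beta(s,\theta)=\mathsf n(s)/\mathsf d(s)$, where $\mathsf d(s)=1-\theta(1-s)e^{-s}\ge s$.

### B.1 Proof of Proposition 5.1

Each curve is a supremum of affine functions of $\beta$ with slopes in $[-4,0]$. This gives continuity and monotonicity. Taking $\theta\in\{0,1\}$ shows $\chi\ge\phi$.

Item 1 holds because $(1-e^{-s})/s$ increases to $1$ as $s\downarrow0$. For $\chi$, also take $\theta$ small. Item 2 follows by differentiation.

For a number $v$, the function

$$y(s)=B(1-e^{-s})+(1-s)e^{-s}v-2\beta s-v$$

has the sign of $Q_\beta(s,1)-v$. It satisfies $y(0)=0$ and $y''(s)=(3v-B-vs)e^{-s}$.

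For item 3, take $v=\sigma(\beta)$. Then $y(1)=0$ and $y'(1)=(B-2e(e-1)\beta)/e^2$. If $\beta>\beta_0$, then $y'(1)<0$, so $\phi>v$.

If $\beta\le\beta_0$, then $v>\beta$ and $y'(1)\ge0$. The function $y$ is first convex and then concave, where either part may be empty. On the concave part it is nondecreasing, hence nonpositive. On the convex part it is at most its larger endpoint value. So $y\le0$ on $[0,1]$. For every $\theta$,

$$\mathsf n(s)-v\,\mathsf d(s)=\theta y(s)+(1-\theta)(\theta\beta s-v)\le0 ,$$

which gives $\phi=\chi=v$.

For item 4, take $v=1/2-2\beta$. Then $y'(0)=0$ and $0\le3v\le B$, so $y$ is concave and nonpositive. Finally, $Q_\beta(s,1)\to v$ as $s\downarrow0$. ∎

### B.2 Proof of Theorem 5.1

Fix $s$ and an allowed $\theta$. We may assume $Q_\beta(s,\theta)>0$, so $0<B\le1$. By (1), $\max_{S\in\mathcal I}G(S;T)\ge B\cdot\mathrm{OPT}$. For every $t\in(0,1]$, stability gives $\mathsf d(t)F(T)\ge\mathsf n(t)\mathrm{OPT}-\tau$. Hence

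$$F(T)\ge Q_\beta(t,\theta)\,\mathrm{OPT}-\tau/t.\tag{4}$$

Let $s_0=\sqrt{2\tau}$. If $s\ge s_0$, use (4) with $t=s$.

Suppose $s<s_0$. The function $\mathsf d$ is concave with $\mathsf d(0)\ge0$, so $1\le\mathsf d(s_0)/s_0\le\mathsf d(s)/s$. Also $\mathsf n(s_0)/s_0\ge\mathsf n(s)/s-s_0/2$, because $1-t/2\le(1-e^{-t})/t\le1$. Thus $Q_\beta(s_0,\theta)\ge Q_\beta(s,\theta)-s_0/2$. Now use (4) with $t=s_0$, together with $\mathrm{OPT}\le1$.

In both cases the loss is at most $s_0/2+\tau/s_0=\sqrt{2\tau}$. Taking the supremum completes the proof. ∎

## C Proof of Theorem 6.1

**Good events.** Condition on the history before a round. There are at most $(n+1)^k$ feasible sets. By Hoeffding's inequality, $|g-G(\cdot;T)|\le\eta$ on $\mathcal I$ except with probability $\delta'$. Given this event, each of the $K$ calls to Lemma 4.1 fails with probability at most $\delta'$. So does the single possible draw from Lemma 4.2.

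The total failure probability is at most $K(K+2)\delta'=\delta$. Assume from now on that nothing fails.

**Safety and termination.** Every deployed response satisfies $F(R)\ge L-2\eta$, by (1) or by Lemma 4.2. Therefore

$$F(R)>g(T)+2\eta\ge F(T)+\eta .$$

Since $F\in[0,1]$, fewer than $K$ responses are deployed, and the algorithm stops at the test in step 4. If $k\rho>1/2$, all three curves vanish and we are done. So assume $k\rho\le1/2$.

**Part (a).** In the first round, $\max_{\mathcal I}g\ge\mathrm{OPT}-k\rho-\eta$. The function $(1-e^{-s})(\mathrm{OPT}-k\rho)-k\rho s$ is 1-Lipschitz in $s$. Lemma 4.1 thus gives $L\ge\psi(\beta)\mathrm{OPT}-3\eta$.

If a response is deployed, its value is at least $\psi(\beta)\mathrm{OPT}-5\eta$, and later rounds only increase it. Otherwise $L\le4\eta$, and $F(\emptyset)=0\ge\psi(\beta)\mathrm{OPT}-7\eta$. Both losses are at most $\varepsilon$.

**Parts (b) and (c).** Consider the last round. Lemma 4.1 gives $\Lambda_{g,T}(s,1)\le L+\eta$ for $s\in\Gamma$. In case (c), we have $1/k+2\rho(m+2)\le(m+3)/k\le\eta$. Lemma 4.2 then gives $\Lambda_{g,T}\le L+\eta$ on all of $\Gamma^2$.

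Replacing $g$ by $G(\cdot;T)$ changes $\Lambda$ by at most $\eta$. The stopping test gives $L\le F(T)+5\eta$. Hence $\Lambda_{G(\cdot;T),T}\le F(T)+7\eta$ at these grid points.

The function $\Lambda$ is 2-Lipschitz in each variable. So $T$ is $(\{1\},11\eta)$-feedback stable, and in case (c) it is $([0,1],11\eta)$-feedback stable. Apply Theorem 5.1, noting that $\sqrt{22\eta}\le\varepsilon$. ∎

## D Proof of Theorem 7.1

### D.1 Tools

We use three elementary facts.

- It suffices to check (1) for deployments that differ in one element, because two feasible sets are joined through their intersection.
- Truncating a polymatroid function from above at a nonnegative constant gives a polymatroid function.
- A product of two nonnegative, nonincreasing, supermodular set functions $a,b$ has the same three properties. Indeed, its decrement on adding $i$ is $[a(S)-a(S+i)]b(S)+a(S+i)[b(S)-b(S+i)]$, which is nonnegative and nonincreasing in $S$.

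For a polymatroid function $g$ and a vector of prices $c\ge0$, define

$$H(S)=\min_U\{g(S\cup U)-c(U)\},\qquad g^c(S)=H(S)-H(\emptyset).$$

By monotonicity, $U$ may be restricted to the support of $c$. In particular, $g^0=g$.

**Lemma D.1 (Charging prices).**

1. The function $g^c$ is a polymatroid function.
2. We have $g^c(R)\le\max_{S\subseteq R}\{g(S)-c(S)\}\le g(R)$.
3. We have $\|g^c-g^{c'}\|_\infty\le\|c-c'\|_1$. Also, if $h$ is a polymatroid function with $0\le g-h\le t$ everywhere, then $\|g^c-h^c\|_\infty\le t$.

*Proof.* Monotonicity and normalization are clear. If $U,U'$ attain $H(S),H(S')$, then

$$g(S\cup U)+g(S'\cup U')\ge g(S\cup S'\cup U\cup U')+g\big((S\cap S')\cup(U\cap U')\big).$$

Subtracting $c(U)+c(U')=c(U\cup U')+c(U\cap U')$ proves submodularity.

For item 2, let $U$ attain $H(\emptyset)$, and use $R\cup U$ in the minimum defining $H(R)$. This gives

$$g^c(R)\le g(R\cup U)-g(U)-c(R\setminus U)\le g(R\setminus U)-c(R\setminus U).$$

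For item 3, raising one price by $t$, or replacing $g$ by $h$, lowers both $H(S)$ and $H(\emptyset)$ by amounts in $[0,t]$. Their difference changes by at most $t$. ∎

### D.2 The hidden set

Fix $0<\eta\le\min\{\varepsilon/2,(1-2\beta)/6\}$ with $1/\eta$ an integer. Put

$$r=\lceil\eta^2k\rceil,\qquad r_1=r(1+1/\eta),\qquad k_1=k(2+\ln(1/\eta)),\qquad c_0=\eta^2/2 .$$

For large $k$, we have $r\le\eta k$ and $r_1\le2\eta k$. For $0\le j\le k$, define

$$\gamma(j)=\begin{cases}e^{-j/k},&j\le r,\\ e^{-r/k}\big(1-(j-r)/k\big),&j\ge r.\end{cases}$$

This function is convex and decreasing, and $0\le\gamma(k)\le\eta$.

Let $W_1,\dots,W_k$ be disjoint blocks of size $k^2$, with union $W$. The hidden set $O$ contains one independent, uniformly random element of each block. For large $k$, every fixed set $X$ with $|X|\le2k_1$ satisfies

$$\Pr[|X\cap O|>r]\le(2k_1/k^2)^r\le2^{-r}.$$

A fixed feasible set meets $O$ with probability at most $1/k$.

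Each construction below has a *reference oracle* that does not depend on $O$. Each query has a *witness* $X$ of size at most $2k_1$, also independent of $O$. The true and reference answers agree whenever $|X\cap O|\le r$.

Fix the algorithm's random bits and run it against the reference oracle. Let $R$ be its output in part (a), or its first deployment other than $T_0$ in parts (b) and (c). By a union bound, the following event has probability at least $1-2^{-r/2}-1/k\ge1-\varepsilon$:

$$\text{the true run agrees with the reference run up to the choice of }R,\text{ and }R\cap O=\emptyset.\tag{5}$$

If there is no such $R$, the event means that the runs agree throughout. By averaging, some fixed $O$ achieves this probability over the algorithm's random bits.

### D.3 Part (a)

Take the ground set $W$ and $\rho=\beta/k$. Define the polymatroid functions

$$g_O(S)=(1-\beta)\big[1-\max\{\eta,\ \gamma(|S\cap O|)e^{-|S\setminus O|/k}\}\big],$$

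$$\bar g(S)=(1-\beta)\big[1-\max\{\eta,\ e^{-|S|/k}\}\big].$$

They agree if $|S\cap O|\le r$ or $|S|\ge k_1$.

For a deployment $T$, let $j=|T\cap O|$ and $\omega(j)=\min\{1,(1+\eta-\eta j/r)_+\}$. Thus $\omega=1$ for $j\le r$, and $\omega=0$ for $j\ge r_1$. Let $c_T$ equal $(1-\eta)\rho$ on $T\setminus O$, equal $(1-\eta)\rho\,\omega(j)$ on $T\cap O$, and vanish elsewhere. Set

$$G(S;T)=g_O^{c_T}(S)+\rho(j-r_1)_+\mathbf 1[S\ne\emptyset].$$

This is a polymatroid function of $S$ with values in $[0,1]$.

To check (1), add one element to $T$ and apply Lemma D.1.

- If the element lies outside $O$, or if $j<r$, only its own price changes, by $(1-\eta)\rho$.
- If it lies in $O$ and $r\le j<r_1$, only prices change. Their total change is $(1-\eta)\rho[\omega(j+1)+j\eta/r]\le(1-\eta^2)\rho$.
- If it lies in $O$ and $j\ge r_1$, only the second term of $G$ changes, by at most $\rho$.

Since $c_O=0$, we have $F(O)=(1-\beta)(1-\eta)+\beta(1-r_1/k)\ge1-2\eta$.

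The reference answer to a query $(S,T)$ is $\bar g^{\,c}(S)$ with $c=(1-\eta)\rho\mathbf 1_T$. Its witness is $S\cup T$ if $|S|<k_1$, and $T$ otherwise. On the event (5), Lemma D.1 gives

$$F(R)\le\max_{0\le s\le1}\{(1-\beta)(1-e^{-s})-(1-\eta)\beta s\}\le\psi(\beta)+\eta .\qquad∎$$

### D.4 A reduction for parts (b) and (c)

Add $k$ new elements $T_0=\{t_1,\dots,t_k\}$ to $W$. Put $B=1-2\beta$ and $\rho=(\beta+\eta)/k$. Let $v=\phi(\beta)+\eta$ in part (b), and $v=\chi(\beta)+\eta$ in part (c). Since

$$Q_\beta(s,\theta)\le B\,\frac{e^s-1}{e^s-1+s}\le\alpha B,$$

we have $0<v\le B-\eta$.

Give a set $S$ the coordinates $u=|S\cap T_0|/k$ and $s=|S\setminus T_0|/k$. Define

$$g(S)=g(u,s)=B-(B-vu)e^{-s},\qquad p(s)=g(1-s,s).$$

Then $g$ is a polymatroid function. By the choice of $v$,

$$\theta p(s)-\theta(1+\theta)\beta s\le v\qquad(0\le s\le1).\tag{6}$$

This holds for $\theta=1$ in part (b), and for all $\theta\in[0,1]$ in part (c).

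Call a family $(h_T)_{T\in\mathcal I}$ of polymatroid functions with values in $[0,B]$ *admissible* if $h_{T_0}=g$ and

$$|h_T(A)-h_{T'}(A)|\le\rho|T\triangle T'|\qquad(A,T,T'\in\mathcal I).$$

Given such a family, set $B_T=B+\beta|T\triangle T_0|/k\le1$ and

$$G(S;T)=B_T-\max\big\{\eta,\ \gamma(|S\cap O|)\,(B_T-h_T(S\setminus O))\big\}.$$

By D.1, this is a polymatroid function of $S$. For fixed $S$, it is the minimum of $B_T-\eta$ and a fixed convex combination of $B_T$ and $h_T(S\setminus O)$. Hence (1) holds. Moreover,

$$F(O)=1-\eta,\qquad F(T_0)=v,\qquad F(R)\le h_R(R)\ \text{ if }R\cap O=\emptyset.$$

Until its first move, the algorithm sees only $G(\cdot;T_0)$. This equals the reference function $\min\{B-\eta,g\}$ whenever $|S\cap O|\le r$ or $|S|\ge k_1$. The witness is therefore $S$ for a query of size below $k_1$, and $\emptyset$ otherwise.

By (5), it remains to construct an admissible family, independent of $O$, with

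$$h_R(R)<v\tag{7}$$

for every possible first move $R$ of the reference run. Every subset of a feasible $R\ne T_0$ has $u<1$ and $u+s\le1$.

### D.5 Part (b)

For such coordinates, we have

$$g(u,s)-2(\beta+\eta)s<v.\tag{8}$$

If $s=0$, the left side is $uv<v$. If $s>0$, use $g(u,s)\le p(s)\le v+2\beta s$, which follows from (6).

**Partition matroid.** Allow at most one element from each $W_i\cup\{t_i\}$. Fix representatives $a_i\in W_i$, and put

$$\pi(S)=(S\cap T_0)\cup\{a_i:S\cap W_i\ne\emptyset\}.$$

The map $\pi$ preserves unions and satisfies $\pi(S\cap S')\subseteq\pi(S)\cap\pi(S')$. Composition with $\pi$ therefore preserves polymatroid functions.

Let $c_T(a_i)=\rho\,|(T\triangle T_0)\cap(W_i\cup\{t_i\})|$, with all other prices zero. Define $h_T=g^{c_T}\circ\pi$ for $T\ne T_0$, and $h_{T_0}=g$. Since $g\circ\pi=g$ on feasible sets, Lemma D.1 shows that this family is admissible.

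Under $c_R$, every $a_i\in\pi(R)$ has price $2\rho$. So (7) follows from Lemma D.1 and (8).

**Deterministic algorithms under $\mathcal I_k$.** The reference run has at most one possible first move $R$. If it has none, take $h_T=g$ for all $T$.

Otherwise let $A=R\setminus T_0$. Let $c_T$ give each element of $A$ the price $\rho|T\triangle T_0|/|A|$, and every other element the price zero. The family $h_T=g^{c_T}$ is admissible. Since $|R\triangle T_0|\ge2|A|$, every element of $A$ has price at least $2\rho$ under $c_R$. Again (7) follows from Lemma D.1 and (8). ∎

### D.6 Part (c)

We now make every move harmful at once. Removals will lower a concave ceiling on $g$, and insertions will be charged a price. For $d\in[0,1]$ and $s\ge0$, define

$$a(\mu)=\max_{0\le x\le1}\{p(x)-\mu x\},\qquad q_d(s)=\min_{0\le\mu\le1}\{\mu s+(a(\mu)-\beta d)_+\}.$$

From the definition, $q_d$ is Lipschitz, concave and nondecreasing, with values in $[0,B]$. Also $q_0\ge p$ on $[0,1]$, and

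$$0\le q_d-q_{d'}\le\beta(d'-d)\qquad(d\le d').\tag{9}$$

**Step 1: $q_t(t)\le v+\beta t$ for $0<t\le1$.** Take $\mu=\min\{2\beta,\ \beta+v/t\}$, so that $\mu t\le v+\beta t$. It suffices to show

$$p(x)+\mu(t-x)\le v+2\beta t\qquad(0\le x\le1).$$

If $\mu=2\beta$ or $x\le t$, this follows from $p(x)\le v+2\beta x$. Otherwise $\mu t=v+\beta t$ and $x>t$. Then (6) with $\theta=t/x$ gives $\theta p(x)\le\mu t+\theta\beta t$. Hence $p(x)\le\mu x+\beta t$, which proves the inequality.

**Step 2: the right derivative satisfies $q_d'\le B-q_d$.** By right-continuity of $q_d'$, it suffices to treat $s>0$. Let $\mu$ be the smallest minimizer in the definition of $q_d(s)$. Then $q_d'(s)\le\mu$, so the case $\mu=0$ is immediate.

Suppose $\mu>0$. Then $a(\mu)\ge\beta d$, and some maximizer $x$ in $a(\mu)$ satisfies $x\ge s$. Indeed, if either statement failed, a slightly smaller $\mu$ would be at least as good. For the second statement, compactness would keep all maximizers below $s$ at nearby slopes.

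It follows that $q_d(s)=p(x)-\mu(x-s)-\beta d\le p(x)$. Since $x>0$ is a maximizer,

$$\mu\le p'(x)=B-p(x)-ve^{-x}\le B-q_d(s).$$

**Step 3: $g_d(u,s)=\min\{g(u,s),q_d(s)\}$ defines a polymatroid function.** By Step 2, $(B-q_d(s))e^s$ is nondecreasing. So the region

$$\{g<q_d\}=\{(u,s):B-vu>(B-q_d(s))e^s\}$$

is downward closed and relatively open in $[0,1]\times[0,\infty)$.

Inside this region, the right partial derivatives of $g_d$ in $u$ and $s$ are $ve^{-s}$ and $B-g_d$. Outside it, they are $0$ and $q_d'\le B-g_d$. Since $g_d$ is nondecreasing and $q_d$ is concave, both derivatives are nonnegative and nonincreasing in both coordinates. Integrating them over steps of length $1/k$ gives diminishing returns. Finally, $g_d(0,0)=0$.

**Step 4: the admissible family.** Put $h_{T_0}=g$. For $T\ne T_0$, put

$$h_T=(g_d)^{c},\qquad d=|T_0\setminus T|/k,\qquad c=\rho\mathbf 1_{T\setminus T_0}.$$

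At $T_0$, this formula would give $g_0$. That function equals $g$ on feasible sets, because $g(u,s)\le p(s)\le q_0(s)$ there. Changing one element of $T$ changes either $d$ by $1/k$ or one price by $\rho$. By (9) and Lemma D.1, the family is admissible.

Let $R\ne T_0$ be feasible, and let $d=|T_0\setminus R|/k$. Every subset of $R$ has $u<1$ and $s\le d$. By Lemma D.1, $h_R(R)$ is at most the maximum of $g_d(u,s)-(\beta+\eta)s$ over these subsets.

For $s=0$, this expression is at most $uv<v$. For $s>0$, (9) and Step 1 bound it by

$$q_s(s)-(\beta+\eta)s\le v-\eta s<v .$$

This proves (7) for every feasible $R\ne T_0$, and completes the proof of Theorem 7.1. ∎
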